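# The Smallest Gain for Oscillations in Long Cyclic Gene Regulatory Networks with Time Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the local instability condition for oscillations can be weakened in long cyclic gene regulatory networks. We consider negative feedback rings of $N$ genes with common degradation rates and a common Hill coefficient $\nu>1$. The synthesis rates and the pattern of activators and repressors are arbitrary. Takada, Hori and Hara showed that such a ring oscillates when its average gain exceeds the linear stability limit $\bar L$. We prove that, as $N\to\infty$ with the degradation rates, the average delay and $\nu$ fixed, the infimum of the gains at which global stability can fail is

$$L_*=1+\frac{\pi^2+o(1)}{N^2}\min\left\{\frac{2-Q^2}{(2+\tilde\tau)^2},\ \frac{\nu+1}{3(\nu-1)}\right\}.$$

Here $Q$ and $\tilde\tau$ are their dimensionless lifetime ratio and delay. When the first term is strictly smaller, as it is for every $\nu\le5$, we have $L_*=\bar L$ exactly for all large $N$. When the second is strictly smaller, we construct long rings in which periodic oscillations coexist with a stable equilibrium. Asymptotically, $\bar L-1$ can be lowered by at most one third, and this fraction is optimal.

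## 1 Introduction

Negative feedback rings are basic models of biological clocks, from the oscillator of Goodwin (1965) to the Repressilator of Elowitz and Leibler (2000). Whether a ring oscillates is usually decided by linearizing at its equilibrium. That test cannot detect *hidden oscillations*, by which we mean periodic orbits that coexist with a stable equilibrium.

Takada, Hori and Hara (2012) gave an analytic form of the test for rings with time delay and common degradation rates, extending Hori et al. (2011). They showed that oscillations exist if the average gain $L$ at the equilibrium exceeds a number $\bar L(N,Q,\tilde\tau)>1$. They also noted that the failure of this condition does not exclude oscillations. Ivanov and Lani-Wayda (2024) later constructed periodic orbits from instability in a wider class of systems.

In the opposite direction, Enciso (2007) used the Schwarzian derivative of Hill functions to prove global stability for $L\le1$; see also Ahsen et al. (2014). To our knowledge, this is the best available condition on $L$ alone that covers the whole class. The secant criterion of Arcak and Sontag (2006) requires sector bounds on the nonlinearities, and hidden oscillations can occur for non-Hill nonlinearities (Jovanović et al., 2008). For Hill functions, the Hopf bifurcation was found to be supercritical in symmetric repressor rings without delay (Buşe et al., 2009; Page and Perez-Carrasco, 2018), but this is a local statement. Liz et al. (2002) studied gains slightly above one for scalar delay equations.

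The objective of this paper is (i) to locate the true threshold within the interval $[1,\bar L]$ for long rings, and (ii) to identify the parameters for which hidden oscillations occur. The answer is governed by two constants,

$$\lambda_1:=\pi^2\frac{2-Q^2}{(2+\tilde\tau)^2},\qquad \lambda_2:=\frac{\pi^2}{3}\,\frac{\nu+1}{\nu-1}.$$

The first is the limit of $N^2(\bar L-1)$. The second measures the excess gain needed to make the two halves of an oscillation extremely unequal in size. Once this gain is available, one protein can be driven so high that its decay acts as a long additional delay. We prove that the threshold is set by the smaller constant. All main results are for sufficiently large $N$, and we do not quantify how large.

Our lower bound uses three familiar devices: traversing the ring twice (Enciso, 2007), comparison with fractional linear maps (Liz et al., 2003), and harmonic balance, used here with error bounds.

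Section 2 introduces the model and the results that we quote. Section 3 proves the non-existence of oscillations below the threshold, and Section 4 gives the matching construction. Section 5 combines the two and discusses the role of the parameters. Section 6 concludes the paper. Two technical lemmas are proved in the appendices.

## 2 Model and Preliminary Analysis

### 2.1 Model of cyclic gene regulatory network

We consider

$$\dot r_i=-ar_i+\beta_if_i(p_{i-1}(t-\tau_{p_{i-1}})),\qquad \dot p_i=-bp_i+c_ir_i(t-\tau_{r_i}),\tag{1}$$

with indices modulo $N$, positive rates and nonnegative initial data. Gene $i$ is either an activator, with $f_i(p)=p^\nu/(1+p^\nu)$ and $\delta_i:=1$, or a repressor, with $f_i(p)=1/(1+p^\nu)$ and $\delta_i:=-1$.

**Assumption 1.** The number of repressors is odd.

**Assumption 2.** The rates $a,b$, the Hill coefficient $\nu>1$ and the average delay $\tau:=N^{-1}\sum_i(\tau_{r_i}+\tau_{p_i})\ge0$ do not depend on $N$.

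A *ring* is a system (1) satisfying these assumptions. Put

$$T_r:=\frac1a,\quad T_p:=\frac1b,\quad m:=T_r+T_p+\tau,\quad \sigma^2:=T_r^2+T_p^2.$$

The dimensionless parameters are $Q:=2\sqrt{T_rT_p}/(T_r+T_p)$ and $\tilde\tau:=2\tau/(T_r+T_p)$, so that $\lambda_1=\pi^2\sigma^2/(2m^2)$. Below, $c$ and $C$ denote positive constants independent of $N$ and of the gene index.

We divide each variable by its value at the unique equilibrium and shift the time of each variable to equalize the delays. Keeping the same symbols, we obtain

$$T_r\dot r_i=-r_i+f_i(p_{i-1}(t-\tau)),\qquad T_p\dot p_i=-p_i+r_i,\tag{2}$$

where now

$$f_i(p)=\frac{p^\nu}{1-q_i+q_ip^\nu}\quad\text{or}\quad f_i(p)=\frac1{1-q_i+q_ip^\nu}.$$

Here $q_i=(p_{i-1}^*)^\nu/(1+(p_{i-1}^*)^\nu)$, and $p^*_{i-1}$ is the original equilibrium value. Every choice of $q_1,\dots,q_N\in(0,1)$ is realized by suitable synthesis rates.

The gain $\ell_i:=|f_i'(1)|$ equals $\nu(1-q_i)$ for an activator and $\nu q_i$ for a repressor. The average gain of Takada et al. (2012) is $L=(\ell_1\cdots\ell_N)^{1/N}$.

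Let $S$ be the sum of $\tau$ and two independent exponential random variables with means $T_r$ and $T_p$. It has mean $m$ and variance $\sigma^2$. Bounded solutions on the whole time axis satisfy

$$p_i(t)=\mathbb E\,f_i(p_{i-1}(t-S)).\tag{3}$$

We write $S_i$ for a sum of $i$ independent copies of $S$.

### 2.2 Local stability and omega-limit sets

Let $\phi(\omega):=(1+j\omega T_r)(1+j\omega T_p)e^{j\omega\tau}$, where $j^2=-1$. For $N\ge3$, let $\bar\omega>0$ be the frequency at which the continuous argument of $\phi$ equals $\pi/N$, and put $\bar L:=|\phi(\bar\omega)|$.

**Proposition 1.** (Takada et al., 2012) *The equilibrium is locally asymptotically stable if $L<\bar L$, and unstable if $L>\bar L$.*

Since $Nm\bar\omega\to\pi$, we have $N^2(\bar L-1)\to\lambda_1$.

Every solution eventually stays in a compact subset of the open positive orthant, where the feedback is strictly monotone. Hence the following applies.

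**Proposition 2.** (Mallet-Paret and Sell, 1996, Theorems 2.1 and 7.1)

*(a) The omega-limit set of a solution is a nonconstant periodic orbit or contains the equilibrium.*

*(b) Over the least period, each component of a nonconstant periodic solution has one interval of increase and one of decrease.*

For $\tau=0$, part (a) is due to Mallet-Paret and Smith (1990). Part (b) remains true because a periodic solution also solves the system with one period inserted as a delay.

### 2.3 An identity for Hill functions

Put $F_i(P):=f_i(1+P)-1$ and $s:=(\nu^2-1)/12$. Note that $\lambda_2=4\pi^2s/(\nu-1)^2$.

**Lemma 1.** *For $P>-1$, $P\ne0$,*

$$\frac{\delta_i\ell_i}{F_i(P)}=\frac1P-\kappa_i+\gamma(P),\qquad \kappa_i:=\delta_i\ell_i-\frac{1+\delta_i\nu}2.\tag{4}$$

*The function $\gamma$ depends only on $\nu$, is smooth and strictly increasing, and satisfies $\gamma(P)=sP+O(P^2)$.*

**Proof.** For both types of gene, the left side equals $\nu/((1+P)^\nu-1)+\nu q_i$. This gives (4) with

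$$\gamma(P)=\tfrac\nu2\coth\tfrac{\nu x}2-\tfrac12\coth\tfrac x2,\qquad x=\log(1+P).$$

Monotonicity follows from $\sinh(\nu x/2)>\nu\sinh(x/2)$ for $x>0$. The expansion follows from that of $\coth$. □

In particular, $F_i(P)=\delta_i\ell_iP(1+O(P))$ for small $P$, uniformly in $q_i$.

## 3 Condition for the Non-existence of Oscillations

**Theorem 1.** *Let $\lambda^\sharp<\lambda_2$. For all sufficiently large $N$, no ring with $L\le\min\{\bar L,\ 1+\lambda^\sharp/N^2\}$ has a nonconstant periodic solution.*

The proof occupies this section. Suppose that such rings and solutions exist along a sequence $N\to\infty$. We put $h:=1/N$ and pass to subsequences without further comment. We write $\langle\cdot\rangle$ for the time average and $\operatorname{av}$ for the average over $\theta\in\mathbb R/2\pi\mathbb Z$.

### 3.1 Amplitudes along the ring

Extend the gene index periodically to $\mathbb Z$. Choose $w_0>0$ and define

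$$Lw_i=\delta_i\ell_iw_{i-1},\qquad Lk_i=k_{i-1}+\kappa_iw_{i-1}.\tag{5}$$

Then $w_{i+N}=-w_i$. We take the unique solution of the second recursion with $k_{i+N}=-k_i$.

Each $p_i-1$ takes both signs. Otherwise, applying (3) around the ring would give $p_i\equiv1$, and the solution would be constant. Hence

$$M_i:=\max_t\frac{p_i(t)-1}{w_i}>0.$$

Put $\alpha_i:=1/M_i+k_i$. By (3), $M_i\le F_i(w_{i-1}M_{i-1})/w_i$. Therefore (4) and (5) give

$$L\alpha_i\ge\alpha_{i-1}+w_{i-1}\gamma(w_{i-1}M_{i-1}),\tag{6}$$

and the last term is positive.

Iterating over $2N$ genes gives $(L^{2N}-1)\alpha_i>0$. Since $\alpha_0+\alpha_N=1/M_0+1/M_N>0$, we conclude that $L>1$ and all $\alpha_i>0$. We may thus assume

$$N^2(L-1)\to\lambda,\qquad 0\le\lambda\le\lambda_1,\qquad \lambda<\lambda_2.$$

Scale $w_0$ so that $\alpha_0=1$. Then (6) yields $\alpha_i=1+O(h)$ and

$$\sum_{i=1}^{2N}w_i\gamma(w_iM_i)\le L^{2N}-1=(2\lambda+o(1))h.\tag{7}$$

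Moreover, $-\alpha_{i+N}<k_i<\alpha_i$, so $M_i\ge1/3$. Each term in (7) is therefore at least $c\min\{w_i^2,|w_i|\}$. It follows that

$$\varepsilon^2:=\frac{sN}2\sum_{i=1}^{2N}w_i^2$$

is bounded, and we may assume $\varepsilon\to\varepsilon_0\ge0$. From this and (5),

$$|w_i|\le C\varepsilon h^{1/2},\qquad |k_i|\le C\varepsilon,\qquad |k_i-k_{i-1}|\le C(|w_{i-1}|+\varepsilon h^2).$$

### 3.2 The limit of long rings

Place index $i$ at $\theta_i:=\pi i/N$. The linear interpolants of $k_i/\varepsilon$ are bounded in $H^1$. They converge uniformly to some $\hat k\in H^1$ with $\hat k(\theta+\pi)=-\hat k(\theta)$. Put $k:=\varepsilon_0\hat k$, so that $|k|\le1$.

The probability measures $\rho_N$ with mass $sNw_i^2/(2\varepsilon^2)$ at $\theta_i$ converge weakly to a $\pi$-periodic measure $\rho$. For $|y|\le1$, define

$$D(y):=\varepsilon_0^2y^2\int\frac{d\rho}{1-ky}=\varepsilon_0^2y^2\int\frac{d\rho}{1-k^2y^2}.$$

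The two integrals agree by symmetry.

**Lemma 2.** *We have $\rho\ge\lambda_2\hat k'^2\,d\theta/2\pi$, and $D(y)\le\lambda$ for $|y|\le1$.*

**Proof.** Put $\tilde k_i:=k_i-w_i/2$. By (4) and (5),

$$|L\tilde k_i-\tilde k_{i-1}|=\tfrac12(\nu-\ell_i)|w_{i-1}|=\tfrac12(\nu|w_{i-1}|-L|w_i|).$$

Sum over a closed arc $J$. The change of $k_i/\varepsilon$ across $J$ is at most $\frac{\nu-1}{2\varepsilon}\sum_J|w_i|+o(1)$ in modulus. The Cauchy–Schwarz inequality then gives, for the change $\Delta\hat k$ across $J$,

$$(\Delta\hat k)^2\le\frac{(\nu-1)^2}{2\pi s}|J|\rho(J)=\frac{2\pi}{\lambda_2}|J|\rho(J).$$

Lebesgue differentiation proves the first claim.

Next, replace $M_i$ by $\min\{M_i,M\}$ in (7), with $M$ fixed. This can only decrease the sum. Since $1/M_i=\alpha_i-k_i$, the limit $N\to\infty$ gives

$$\varepsilon_0^2\int\frac{d\rho}{\max\{1-k,1/M\}}\le\lambda.$$

Letting $M\to\infty$ yields $D(1)\le\lambda$. Finally, $D$ is nondecreasing in $|y|$. □

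The next inequality, proved in Appendix A, compares the two nonlinear effects in the ring.

**Lemma 3.** *Let $\psi\in H^1$ satisfy $\psi(\theta+\pi)=-\psi(\theta)$ and $I:=\operatorname{av}\psi'^2<1$. Then*

$$|\psi|\le\frac\pi2\sqrt I,\qquad \exp(\operatorname{av}\log\cos^2\psi)\ge1-I.$$

Apply it to $\psi=\arcsin(yk)$ with $|y|<1$. By Lemma 2, $I\le D(y)/\lambda_2\le\lambda/\lambda_2<1$. Letting $y\to1$ shows that $\max|k|<1$. Fix $B>1$ with $B\max|k|<1$, and define on $[-B,B]$

$$g(y):=\exp\big(-\operatorname{av}\log(1-k^2y^2)\big).$$

Then $g\ge1$, and symmetry gives $g'/g=\operatorname{av}\,2k/(1-ky)$. Lemma 3 also gives $g(y)\le(1-D(y)/\lambda_2)^{-1}$ for $|y|\le1$. Since $D\le\lambda<\lambda_2$, we obtain

$$g(y)(\lambda-D(y))\le\lambda\quad(|y|\le1),\qquad\text{strictly if }\varepsilon_0y\ne0.\tag{8}$$

### 3.3 Energy balance

To a normalized concentration $x$ at gene $i$, assign the coordinate

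$$y=\frac Y{1+k_iY},\qquad Y=\frac{x-1}{w_i}.$$

Let $v_i,z_i,y_i$ be the coordinates of $f_i(p_{i-1}(t-\tau))$, $r_i$ and $p_i$. We call them *signals*.

For $p_i$, the number $1/Y+k_i$ has the sign of $Y$ and modulus at least $\min_l\alpha_l$. By (4) and (5), the same holds for the transcription rate with the bound $\min_l\alpha_l/L$. It then holds for $r_i$, which is a time average of that rate. Thus $1+k_iY>0$, and all signals have modulus at most $1+O(h)$. Also, $\max y_0=1$ and $y_{i+N}=-y_i$.

Each gene consists of three stages. The *static stage* is $v_i(t+\tau)=G(y_{i-1}(t))$. Writing $w,k$ for $w_{i-1},k_{i-1}$, we obtain from (4) and (5)

$$G(y)=\frac{Ly}{1+yw\,\gamma\big(\frac{wy}{1-ky}\big)}=L\Big[y-\frac{sw^2y^3}{1-ky}+O(|w|^3)\Big],\qquad G'=1+O(h^2+w^2).\tag{9}$$

The two *filter stages* have input, output and time constant $(v,y,T)=(v_i,z_i,T_r)$ and $(z_i,y_i,T_p)$. In the variable $Y$ they read $Y+T\dot Y=V$. In the new coordinate this becomes

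$$y+T\dot y=v+n,\qquad n:=\frac{k_iT^2\dot y^2}{1-k_iy+k_iT\dot y}.\tag{10}$$

**Lemma 4.** *Every signal $y$ satisfies*

*(a) $|\dot y|\le Ch$;*

*(b) $\langle\Xi(y)\dot y^2\rangle=\langle\Xi(y_0)\dot y_0^2\rangle+O(h^3)$, uniformly for $\Xi$ in bounded subsets of $C^2[-B,B]$.*

The proof is given in Appendix B.

By (9), (10) and part (a), $y_i(t)=\mathbb E\,y_{i-1}(t-S)+O(h^2+w_{i-1}^2)$. Since $S_i$ has variance $i\sigma^2$,

$$y_i(t)=y_0(t-im)+O(h^{1/2}),\qquad 0\le i\le2N.\tag{11}$$

Let $y_0(t_0)=1$. By (11) and $y_N=-y_0$, the signs of $y_0(t_0+lNm)$ alternate for $l=0,1,2,3$. Proposition 2(b) shows that the least period is at most $3Nm$. By Lemma 4(a), it is at least $cN$.

We may therefore assume that $y_0(t_0+Nm\theta/\pi)$ converges locally uniformly to a Lipschitz function $u$, with

$$u(\theta+\pi)=-u(\theta),\qquad u(0)=\max u=1.$$

We may also assume that the rescaled periods converge to a period of $u$ in $(0,3\pi]$.

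Define $\Phi$ by $\Phi'(y)=yg(y)$. At a filter stage, (10) and Taylor's formula give

$$\langle\Phi(v)\rangle-\langle\Phi(y)\rangle=\frac{T^2}2\Big\langle\Big(\Phi''(y)-\frac{2k_i\Phi'(y)}{1-k_iy}\Big)\dot y^2\Big\rangle+O(h^3).$$

By Lemma 4(b), we may replace $y$ by $y_0$ on the right. The average of the bracket over $1\le i\le2N$ converges uniformly to $\Phi''-(g'/g)\Phi'=g$.

The total decrease of $\langle\Phi\rangle$ at the filter stages equals its total increase at the static stages. We compute the latter from (9) and (11). Multiplying by $N/2$, we get

$$\frac{N^2\sigma^2}2\langle g(y_0)\dot y_0^2\rangle=\operatorname{av}\big[u^2g(u)(\lambda-D(u))\big]+o(1).$$

Now use Wirtinger's inequality, $g\ge1$, weak lower semicontinuity and (8):

$$\lambda_1\operatorname{av}u^2\le\lambda_1\operatorname{av}u'^2\le\operatorname{av}\big[u^2g(u)(\lambda-D(u))\big]\le\lambda\operatorname{av}u^2.$$

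Since $\lambda\le\lambda_1$, equality holds throughout. Hence

$$\varepsilon_0=0,\qquad \lambda=\lambda_1<\lambda_2,\qquad u=\cos\theta.\tag{12}$$

### 3.4 The critical case

It remains to exclude (12), which requires a finer estimate. The rescaled period now tends to $2\pi$, so the fundamental frequency $\omega$ satisfies $Nm\omega\to\pi$. Each signal is uniformly within $o(1)$ of a translate of $\cos\omega t$.

Write the static stage as $v_i(t+\tau)=L(y_{i-1}+n)$. Each stage is then linear apart from an additive term $n$:

$$\begin{aligned}n&=-sw^2y^3+O(\varepsilon w^2)&&\text{(static)},\\ n&=k_i T^2\dot y^2+k_i^2T^2y\dot y^2+o(\varepsilon^2h^2)&&\text{(filter)}.\end{aligned}\tag{13}$$

**Higher harmonics.** Let $y^{(1)}$ denote the part of $y$ at frequencies $\pm\omega$. Let $\Delta$ be the maximum of $\|\dot y-\dot y^{(1)}\|$ over all filter outputs, in the mean square norm.

Follow a filter output through $N$ genes, after which it returns with the opposite sign. Its $l$-th Fourier coefficient is a sum of the $l$-th coefficients of the $3N$ terms $n$, each multiplied by a transfer factor. That factor includes the last filter. Hence, for $\dot y$, its modulus is at most

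$$\frac{C|l\omega|}{(1+|l\omega|)\,\big|1+(L/\phi(l\omega))^N\big|}.\tag{14}$$

We have $|\phi(l\omega)|^2\ge1+\sigma^2l^2\omega^2$ and, by (12), $\log L=(1+o(1))\sigma^2\omega^2/2$. Therefore

$$1-|L/\phi(l\omega)|^N\ge c\min\{1,Nl^2\omega^2\}\qquad(|l|\ge2),$$

and (14) is bounded for these $l$. For $l=\pm2$ it is $O(h)$, because $(L/\phi(2\omega))^N\to1$.

At a filter stage, split off $k_iT^2(\dot y^{(1)})^2$ from $n$. This part has size $O(\varepsilon h^2)$ and contains only the harmonics $0,\pm2$. The rest has norm $O(\varepsilon h\Delta+\varepsilon^2h^2)$. The norms of the static terms sum to $O(\varepsilon^2h)$. Parseval's identity gives

$$\Delta\le C(\varepsilon h^2+\varepsilon\Delta+\varepsilon^2h).$$

Since $\varepsilon\to0$, we obtain $\Delta=o(\varepsilon h)$.

**First harmonic.** At each stage, let $\zeta$ be the first Fourier coefficient of $n$ divided by that of the input. The quadratic term in (13) contributes only $O(\varepsilon h\Delta)=o(\varepsilon^2h^2)$. The first harmonics of $\cos^3$ and $\cos\sin^2$ are $\frac34\cos$ and $\frac14\cos$. Thus

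$$\zeta=-(\tfrac34+o(1))sw^2\quad\text{(static)},\qquad \zeta=\tfrac14k_i^2T^2\omega^2+o(\varepsilon^2h^2)\quad\text{(filter)}.$$

Summing over $N$ genes gives

$$Z:=\sum\log(1+\zeta)=\varepsilon^2h\Big(\frac{\lambda_1}2\operatorname{av}\hat k^2-\frac34+o(1)\Big).$$

By Wirtinger's inequality and Lemma 2, $\operatorname{av}\hat k^2\le\operatorname{av}\hat k'^2\le1/\lambda_2$. Hence $Z=O(\varepsilon^2h)$ and $\operatorname{Re}Z\le-\varepsilon^2h/5$ for large $N$.

Closing the ring at the first harmonic gives $\phi(\omega)^N=-L^Ne^Z$. Taking arguments yields $N\arg\phi(\omega)=\pi+\operatorname{Im}Z$, so $|\omega-\bar\omega|\le Ch|Z|$. The derivative of $\log|\phi|$ is $O(h)$ at these frequencies. Taking moduli, we find

$$N\log(L/\bar L)=-\operatorname{Re}Z+O(h|Z|)>0.$$

This contradicts $L\le\bar L$ and proves Theorem 1. □

## 4 Construction of Oscillations

**Theorem 2.** *For every sufficiently large $N$, there is a ring with one repressor and*

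$$L=1+\frac{\lambda_2+o(1)}{N^2}$$

*in which a nonempty open set of initial conditions converges to nonconstant periodic orbits.*

The ring consists of a long chain of activators followed by a short *timer*. The chain converts a very small drop of its input into a larger drop. The timer responds by producing an exponentially large amount of one protein, and it holds its output high while this protein decays.

### 4.1 Design of the ring

Put $\xi:=N^{-1/4}$. Fix $\mu$ with $2-1/\nu<\mu<\nu$, so that

$$\vartheta:=\frac{1-1/\nu}{\mu-1}<1.$$

Let $K_0$ be a large constant, to be chosen in Section 4.3.

**The timer.** It consists of genes $n+1,\dots,N$.

- Gene $n+1$ is a repressor with $q=1/2$. Put $X_{n+1}:=f_{n+1}(1-\xi)$, so that $\log X_{n+1}$ is of order $\xi$.
- The next genes are activators, called *amplifiers*, chosen so that $f_i(X_{i-1})=X_i:=X_{i-1}^\mu$. We stop at the first $X_i$ with $\log X_i\ge K_0N$ and label this gene $N-1$. Put $K:=\log X_{N-1}\le\mu K_0N$.
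- Gene $N$ is an activator with $q=1/2$.

This determines $n=N-O(\log N)$. For an amplifier, $q_i=(X_{i-1}^{\nu-\mu}-1)/(X_{i-1}^\nu-1)$. Concavity of $t^{1-\mu/\nu}$ gives

$$(1-\mu/\nu)/X_i\le q_i\le1-\mu/\nu.$$

In particular, $\mu\le\ell_i<\nu$. Every activator satisfies

$$f_i'(p)\le\frac{\nu p^{\nu-1}}{1-q_i+q_ip^\nu}\le\nu(1-q_i)^{-1/\nu}q_i^{-(1-1/\nu)}.\tag{15}$$

Thus an amplifier has Lipschitz constant at most $CX_i^{1-1/\nu}$, and its slope on $[0,2]$ is at most $C$.

The total gain $J:=\ell_{n+1}\cdots\ell_N$ of the timer tends to infinity and is at most a power of $N$. Define the increasing function

$$\Psi(A):=1-f_N\circ\cdots\circ f_{n+1}(1+A).$$

The partial products of the gains sum to $O(J)$, since they grow geometrically along the amplifiers. Lemma 1 therefore gives

$$\Psi(A)=JA(1+O(JA))\qquad\text{for }0<JA\le c.\tag{16}$$

**The chain.** Put $d_*:=2\pi/((\nu-1)N)$ and let $d\in[d_*/2,2d_*]$. Consider the curve

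$$\Gamma:=\big\{(A,B)\in(0,\infty)^2:\ \max\{A/\xi,\ B/\xi,\ \sqrt{AB}/d\}=1\big\}.$$

Start at its corner $(A_0,B_0):=(\xi,d^2/\xi)$. For $1\le i\le n$, choose the activator gain $\ell_i$ so that

$$(A_i,B_i):=(F_i(A_{i-1}),\,-F_i(-B_{i-1}))\in\Gamma.$$

For fixed $P\neq0$, the number $|F_i(P)|$ increases strictly with $\ell_i\in(0,\nu)$, from $0$ to $|(1+P)^\nu-1|>|P|$. Hence $\ell_i$ exists, is unique and depends continuously on $d$.

By Lemma 1, $\ell_i=1+O(\xi)$ and $\kappa_i=-(\nu-1)/2+O(\xi)$. Writing $(A,B)$ for $(A_{i-1},B_{i-1})$, we obtain from (4)

$$\log\frac{B_i}{A_i}-\log\frac BA=\Big(\frac{\nu-1}2+O(\xi)\Big)(A+B),\tag{17}$$

$$\ell_i\Big(\frac1{A_i}+\frac1{B_i}\Big)=\Big(\frac1A+\frac1B\Big)\big(1+(s+O(\xi))AB\big).\tag{18}$$

### 4.2 Closing the ring

On the hyperbolic part of $\Gamma$, write $(A,B)=(d\cot\theta,d\tan\theta)$. By (17), each gene advances $\theta$ by $(\nu-1)d(1+O(\xi))/4$. This part runs from $\theta=o(1)$ to $\pi/2-o(1)$, so crossing it takes $(1+o(1))Nd_*/d$ genes. After that, $B=\xi$, and each gene multiplies $A$ by at most $e^{-c\xi}$.

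We choose $d$ so that

$$\Psi(A_n)=(1+N^{-2})B_0.\tag{19}$$

To see that this is possible, note that $B_0$ is of order $N^{-7/4}$, and fix a small $\epsilon>0$.

- For $d=(1-\epsilon)d_*$, the point $(A_n,B_n)$ is still on the hyperbola. Then $A_n\ge B_0$, and the left side of (19) is the larger.
- For $d=(1+\epsilon)d_*$, we have $A_n\le e^{-c\epsilon\xi N}$, and the left side is the smaller.

Letting $\epsilon\to0$ slowly, continuity gives a solution $d=(1+o(1))d_*$. By (16), $JA_n=B_0(1+O(N^{-7/4}))$. In particular, $A_n<d^2/\xi$, so $B_n=\xi$.

Now multiply the identities (18). Both $B_0/A_0$ and $A_n/B_n$ are $O(N^{-3/2})$. Also, $A_iB_i\le d^2$, with equality for all but $o(N)$ genes. Therefore

$$L^N=\frac{JA_n}{B_0}\big(1+O(N^{-3/2})\big)\exp\big((1+o(1))sNd^2\big).$$

Since $sd_*^2=\lambda_2/N^2$, the gain is as stated in Theorem 2.

### 4.3 Existence of oscillations

Define two sequences of levels by $p_i^\pm:=f_i(p_{i-1}^\pm)$, starting from $p_0^-:=1-B_0$ and $p_0^+:=1+\xi$. Then

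$$p_i^-=1-B_i\ \ (i\le n),\qquad p_i^-=X_i\ \ (n<i<N).$$

Moreover, $p_i^+<1$ for $i>n$, and $p_N^+=1-B_0-N^{-2}B_0$ by (19).

Give gene 1 the input $p_0(t):=p_0^-$ for $t<0$ and $p_0(t):=p_N(t)$ for $t\ge0$. Start the genes at the corresponding steady levels $p_i^-$. Then (3) holds for all $t$ and $1\le i\le N$, and we have a solution of (2) for $t\ge\tau$. Note that $0<p_0<2$.

Let $c_0\in(0,m)$ be a small constant. Call $t_0$ a *starting time* if $p_0\le p_0^-$ on $[t_0,t_0+c_0N]$. The time $-c_0N$ is a starting time. We show that each starting time $t_0\ge-c_0N$ is followed by another.

**Step 1: the timer is charged.** Define the errors

$$E_i:=(p_i-p_i^-)_+\ \ (i\le n),\qquad E_i:=(1-p_i/X_i)_+\ \ (n<i<N).$$

A chain function is concave on $[1-\xi,\infty)$, since its inflection point satisfies $p^\nu=1/(\nu+1)+O(\xi)$. Its slope there is therefore at most $1+O(\xi)$. An amplifier satisfies $f_i(xp)\ge x^\nu f_i(p)$ for $x\le1$. Thus (3) gives

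$$E_i(t)\le C_i\,\mathbb E\,E_{i-1}(t-S),$$

with $C_i=1+O(\xi)$ in the chain and $C_i\le C$ in the timer. The product of these constants is $e^{o(N)}$.

At $t_1:=t_0+c_0N/2+(N-1)m>0$, Chernoff's bound yields

$$E_{N-1}(t_1)\le e^{o(N)}\Pr\big(|S_{N-1}-(N-1)m|>c_0N/2\big)\to0.$$

Hence $p_{N-1}(t_1)\ge e^K/2$.

**Step 2: the output is held high.** Put $T:=\max\{T_r,T_p\}$. The density $\eta$ of $S$ has the form $\eta(\tau+x)=e^{-x/T}\chi(x)$, where $\chi$ is increasing and concave with $\chi(0)=0$. Consequently, for $v\ge0$,

$$\eta(x+v)\ge e^{-v/T}\eta(x),\qquad \eta(x+v)\le(1+v)e^{-v/T}\eta(x)\quad\text{if }x\ge\tau+1.\tag{20}$$

Let $t_2$ be the first time after $t_1$ at which $p_{N-1}=2$, with $t_2=\infty$ if there is none. The first inequality in (20) gives $t_2-t_1\ge T(K-\log4)$. Since $f_N(2)>4/3$, there is a constant $\tau_1$ such that $p_0\ge7/6>p_0^+$ on $[t_1+\tau_1,t_2]$.

**Step 3: the upstream genes are reset.** Now define

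$$E_i:=(p_i^+-p_i)_+\ \ (i\le n),\qquad E_i:=(p_i-p_i^+)_+\ \ (i>n).$$

By (15), the product of the Lipschitz constants of $f_1,\dots,f_{N-2}$ is at most

$$C^N\exp\Big((1-1/\nu)K\sum_{l\ge1}\mu^{-l}\Big)=C^Ne^{\vartheta K}.$$

Therefore

$$E_{N-2}(t)\le C^Ne^{\vartheta K}\big[\Pr(S_{N-2}>t-t_1-\tau_1)+\Pr(S_{N-2}<t-t_2)\big].\tag{21}$$

The analogous bound for $E_{N-1}$, with one more Lipschitz factor, tends to zero as $t-t_1\to\infty$ with $t\le t_2$. Hence $t_2-t_1$ is finite, and it is bounded in terms of the ring alone.

Fix $\vartheta'\in(\vartheta,1)$ and let $t\in[t_2-\tau-1,\ t_2+2c_0N]$. By Chernoff's bound with exponent $\vartheta'/T$, the first probability in (21) is at most $C^Ne^{-\vartheta'K}$. Since $\eta$ is bounded, the second is at most

$$(Cc_0N)^{N-2}/(N-2)!\le(C'c_0)^{N-2}.$$

The constants in these bounds do not depend on $K_0$ or $c_0$. We choose $K_0$ large and then $c_0$ small, using $K_0N\le K\le\mu K_0N$. This makes $E_{N-2}\le e^{-N}$ on the whole interval.

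**Step 4: the output is released.** Let $t=t_2+v$ with $c_0N/2\le v\le2c_0N$. Split the integral (3) for $p_{N-1}(t)$ at the input time $t_2-\tau-1$.

By Step 3, later inputs contribute at most $p_{N-1}^++Ce^{-N}$. By (20), earlier inputs contribute at most $(1+v)e^{-v/T}p_{N-1}(t_2)$, and $p_{N-1}(t_2)=2$. Thus $E_{N-1}(t)\le e^{-cN}$.

Since $f_N$ is Lipschitz and bounded by $2$, it follows that on $[t_2+c_0N,\ t_2+2c_0N]$,

$$p_N\le p_N^++Ce^{-cN}+2\Pr(S>c_0N/2)<p_0^-.$$

Hence $t_2+c_0N$ is a starting time.

**Completion of the proof.** We have shown that $p_{N-1}\ge e^K/2$ recurs with bounded gaps. The omega-limit set therefore does not contain the equilibrium. By Proposition 2(a), it is a nonconstant periodic orbit.

Finally, fix $N$ and perturb the state at time $\tau+1$ by at most $\epsilon$, retaining the earlier past. Then (3) holds up to an error $O(\epsilon)$, uniformly in time. All $f_i$ are Lipschitz, and Steps 1–4 hold with a margin that is the same in every cycle. They remain valid for small $\epsilon$, which gives the open set and proves Theorem 2. □

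## 5 Critical Gain and Biological Insight

### 5.1 The critical gain

Let $L_*$ be the infimum of $L$ over all rings of $N$ genes whose equilibrium is not globally asymptotically stable.

**Theorem 3.** *Under Assumptions 1 and 2,*

$$\lim_{N\to\infty}N^2(L_*-1)=\min\{\lambda_1,\lambda_2\}.$$

*Moreover, the following hold for all sufficiently large $N$.*

*(i) If $\lambda_1<\lambda_2$, then $L_*=\bar L$. Every ring with $L<\bar L$ is globally asymptotically stable, and no ring with $L=\bar L$ has a nonconstant periodic solution.*

*(ii) If $\lambda_1>\lambda_2$, there is a ring with a locally asymptotically stable equilibrium in which a nonempty open set of initial conditions converges to nonconstant periodic orbits.*

**Proof.** By Propositions 1 and 2(a), a ring with $L<\bar L$ and no nonconstant periodic solution is globally asymptotically stable. Theorem 1 thus gives $L_*\ge\min\{\bar L,1+\lambda^\sharp/N^2\}$ for each $\lambda^\sharp<\lambda_2$ and large $N$.

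Every gain in $(0,\nu)$ is attainable, so Proposition 1 gives $L_*\le\bar L$ for large $N$. Theorem 2 gives $L_*\le1+(\lambda_2+o(1))/N^2$. These bounds prove the limit.

For (i), take $\lambda^\sharp\in(\lambda_1,\lambda_2)$. For (ii), the ring of Theorem 2 has $L<\bar L$. □

**Remark 1.** When $\lambda_1=\lambda_2$, Theorem 3 determines $L_*-1$ to leading order but does not decide whether $L_*=\bar L$.

### 5.2 Relation between parameters and hidden oscillations

Theorem 3 implies

$$\lim_{N\to\infty}\frac{L_*-1}{\bar L-1}=\min\left\{1,\ \frac{(2+\tilde\tau)^2}{3(2-Q^2)}\cdot\frac{\nu+1}{\nu-1}\right\}.$$

The right side always exceeds $2/3$. It tends to $2/3$ as $Q\to0$, $\tilde\tau\to0$ and $\nu\to\infty$. Thus the linear test misses less than one third of the interval $[1,\bar L]$ in the limit, and no smaller fraction works for all parameters.

**Corollary 1.** *Under Assumptions 1 and 2, the threshold $\bar L$ is exact for all sufficiently large $N$ if any one of the following holds:*

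$$1<\nu\le5,\qquad \tilde\tau\ge\sqrt6-2,\qquad 2-\sqrt3\le a/b\le2+\sqrt3.$$

*For every $\nu>5$, there are $a,b,\tau$ for which hidden oscillations occur for all sufficiently large $N$.*

**Proof.** We always have $\lambda_1<\pi^2/2$ and $\lambda_2>\pi^2/3$. The first condition gives $\lambda_2\ge\pi^2/2$. The third is equivalent to $Q^2\ge2/3$, so either of the last two gives $\lambda_1\le\pi^2/3$. For $\nu>5$ we have $\lambda_2<\pi^2/2$, while $\lambda_1\to\pi^2/2$ as $Q,\tilde\tau\to0$. □

Hidden oscillations in long rings therefore need strong cooperativity, well separated mRNA and protein lifetimes, and a short delay, all at once. For example, $\nu=10$, $a/b=100$ and $\tau=0$ give $\lambda_2/\lambda_1\approx0.83$.

## 6 Conclusion

For rings with common degradation rates and a common Hill coefficient, we have determined the smallest gain that permits oscillations, to leading order in the length of the ring. If $\lambda_1<\lambda_2$, the linear threshold of Takada et al. (2012) is exact for sufficiently long rings, whatever the synthesis rates and the signs of the interactions. If $\lambda_1>\lambda_2$, a second mechanism produces oscillations at a lower gain, which to leading order depends only on $N$ and $\nu$.

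The rings that realize this mechanism reach extreme concentrations, so they establish a mathematical limit and are not proposed as practical designs. The results do not cover a prescribed short ring such as the Repressilator.

## A Proof of Lemma 3

We have $2|\psi(\theta)|\le\int_\theta^{\theta+\pi}|\psi'|\le\pi\sqrt I$, which is the first claim. Assume $I>0$ and put $\beta:=\pi\sqrt I/2<\pi/2$.

The product formula

$$\cos x=\prod_{l\ge1}\Big(1-\frac{4x^2}{\pi^2(2l-1)^2}\Big)$$

shows that $-x^{-2}\log\cos x$ increases on $(0,\pi/2)$. Wirtinger's inequality gives $\operatorname{av}\psi^2\le I$. Hence

$$-\operatorname{av}\log\cos^2\psi\le-\frac{2I}{\beta^2}\log\cos\beta=-\frac8{\pi^2}\sum_{l\ge1}\log\Big(1-\frac I{(2l-1)^2}\Big)\le-\log(1-I).$$

The last step uses the convexity of $-\log(1-x)$ and $\sum_l(2l-1)^{-2}=\pi^2/8$. □

## B Proof of Lemma 4

**(a)** For a signal $y$ at gene $i$, put

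$$\mathcal S(y):=\max_t\frac{|\dot y|}{B^2-y^2}=\max_t\frac{|\dot Y|}{H(Y)},\qquad H(Y):=B^2(1+k_iY)^2-Y^2.$$

The quadratic $H$ has leading coefficient at most $-c$. On the range of the signals, it is bounded above and bounded away from zero.

By (9), a static stage multiplies $\mathcal S$ by at most $1+C(h^2+w^2)$. At a filter stage, $Y(t)=\mathbb E\,V(t-U)$, where $U$ is exponential with mean $T$. Therefore

$$|\dot Y(t)|\le\mathcal S(v)\,\mathbb E\,H(V(t-U))\le\mathcal S(v)\big[H(Y(t))-c\operatorname{Var}V(t-U)\big].\tag{22}$$

In particular, $\mathcal S(y)\le\mathcal S(v)$. Going around the ring shows that all values of $\mathcal S$ are within a factor $1+O(h)$ of $\mathcal S_0:=\mathcal S(y_0)>0$.

At a time where $\mathcal S(y)$ is attained, $|V(t)-Y(t)|=T|\dot Y(t)|\ge c\mathcal S_0$. Since $|\dot V|\le C\mathcal S_0$, we have $|V(t-x)-Y(t)|\ge c\mathcal S_0/2$ for $x$ in an interval $[0,c']$. The variance in (22) is thus at least a constant multiple of $\mathcal S_0^2$, and

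$$\mathcal S(y)\le e^{-c\mathcal S_0^2}\mathcal S(v).$$

Going around the ring again gives $cN\mathcal S_0^2\le Ch$. Hence $\mathcal S_0=O(h)$.

**(b)** At a filter stage, (10) and part (a) give

$$v=y+T\dot y+O(h^2),\qquad \dot v=\dot y+T\ddot y+O(h|\ddot y|+h^3).$$

Consequently,

$$\Xi(v)\dot v^2=\Xi(y)\dot y^2+T\frac d{dt}\big(\Xi(y)\dot y^2\big)+T^2\Xi(y)\ddot y^2+O(h^2|\ddot y|+h\ddot y^2+h^4).\tag{23}$$

At a static stage, (9) shows that $\langle\Xi(y)\dot y^2\rangle$ changes by $O(h^2(h^2+w^2))$. These changes sum to $O(h^3)$.

For $\Xi=1$, averaging (23) gives

$$\langle\dot v^2\rangle-\langle\dot y^2\rangle\ge\tfrac12T^2\langle\ddot y^2\rangle-Ch^4.$$

Summing around the ring yields $\sum\langle\ddot y^2\rangle=O(h^3)$, where the sum is over the filter outputs. For general $\Xi$, (23) bounds the change at a filter stage by $C(\langle\ddot y^2\rangle+h^4)$. The total change over any part of the $2N$ genes is therefore $O(h^3)$. □

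## References

Ahsen, M. E., Özbay, H. and Niculescu, S.-I. (2014). On the analysis of a dynamical model representing gene regulatory networks under negative feedback. *Int. J. Robust Nonlinear Control* 24.

Arcak, M. and Sontag, E. D. (2006). Diagonal stability of a class of cyclic systems and its connection with the secant criterion. *Automatica* 42.

Buşe, O., Kuznetsov, A. and Pérez, R. A. (2009). Existence of limit cycles in the repressilator equations. *Int. J. Bifurcation Chaos* 19.

Elowitz, M. B. and Leibler, S. (2000). A synthetic oscillatory network of transcriptional regulators. *Nature* 403.

Enciso, G. A. (2007). A dichotomy for a class of cyclic delay systems. *Math. Biosci.* 208.

Goodwin, B. C. (1965). Oscillatory behavior in enzymatic control processes. *Adv. Enzyme Regul.* 3.

Hori, Y., Kim, T.-H. and Hara, S. (2011). Existence criteria of periodic oscillations in cyclic gene regulatory networks. *Automatica* 47.

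Ivanov, A. F. and Lani-Wayda, B. (2024). The strong unstable manifold and periodic solutions in differential delay equations with cyclic monotone negative feedback. arXiv:2408.06548.

Jovanović, M. R., Arcak, M. and Sontag, E. D. (2008). A passivity-based approach to stability of spatially distributed systems with a cyclic interconnection structure. *IEEE Trans. Automat. Control* 53.

Liz, E., Pinto, M., Robledo, G., Trofimchuk, S. and Tkachenko, V. (2003). Wright type delay differential equations with negative Schwarzian. *Discrete Contin. Dyn. Syst.* 9.

Liz, E., Trofimchuk, E. and Trofimchuk, S. (2002). Mackey–Glass type delay differential equations near the boundary of absolute stability. *J. Math. Anal. Appl.* 275.

Mallet-Paret, J. and Sell, G. R. (1996). The Poincaré–Bendixson theorem for monotone cyclic feedback systems with delay. *J. Differential Equations* 125.

Mallet-Paret, J. and Smith, H. L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations* 2.

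Page, K. M. and Perez-Carrasco, R. (2018). Degradation rate uniformity determines success of oscillations in repressive feedback regulatory networks. arXiv:1802.05946.

Takada, M., Hori, Y. and Hara, S. (2012). Existence of oscillations in cyclic gene regulatory networks with time delay. arXiv preprint, December 2012.
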